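\documentclass[aps,pra,onecolumn,notitlepage,amsmath,amssymb]{revtex4-2}
\usepackage{amsthm,bm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\M}{\mathcal{M}}

\begin{document}

\title{A sharp depth threshold for relative-error tensor-network dequantization\\
of random all-to-all quantum learning models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A variational quantum machine learning (VQML) model is a matrix product state (MPS) model, and numerical evidence suggests that a small classical MPS can replace it at logarithmic circuit depth but not at polynomial depth. We locate this boundary to within a constant number of layers for the $N$-qubit parallel model with a single-qubit observable and two trainable blocks, each made of $L$ layers of Haar-random gates on random pairs. We use mean-square error relative to the norm of the output, at any fixed accuracy and confidence. The threshold is $L_*=N/[2\log_2(5/2)]\approx0.378N$. From a constant depth up to a constant number of layers below $L_*$, bond dimension two suffices for a typical circuit. From a constant number of layers above $L_*$ onward, for encodings with orthogonal features, an MPS of bond dimension $2^{cN}$ in a fixed site order captures almost none of the function. The R\'enyi-2 entropy of the coefficient tensor is still bounded when this jump occurs. Depolarizing noise of rate at least $1/N$ per gate restores bond dimension two at every linear depth. The outputs are exponentially small near the threshold, so these results concern representability and do not imply a quantum advantage.
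\end{abstract}

\maketitle

\section{Introduction}

Variational quantum machine learning (VQML) uses the expectation value of a parametrized circuit as a function of classical data. Such a function is a trigonometric polynomial in the encoded angles~\cite{Schuld}, usually with exponentially many terms. A basic question is when a small classical model can represent it nonetheless.

Shin, Teo and Jeong~\cite{Shin} posed this question in the language of tensor networks. They wrote every VQML model as a coefficient tensor contracted with a product feature map, and compared it with classical matrix product state (CMPS) models~\cite{Stoudenmire} that use the same features. From the R\'enyi-2 entropy of the normalized coefficient tensor of small random circuits, they inferred that logarithmic-depth models are likely dequantizable, that polynomial-depth models are not, and that noise helps dequantization. These conclusions are numerical. Later sufficient conditions for a small bond dimension include logarithmic depth in one dimension~\cite{Masot} and logarithmic Pauli spreading~\cite{Cross}. This leaves open how deep a random model can be before its coefficient tensor becomes hard to compress, and how the change takes place.

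In this work, we answer both questions for the parallel model of Ref.~\cite{Shin} with random all-to-all trainable blocks, at fixed relative error. The dequantizable range extends from logarithmic to linear depth, and bond dimension two is enough. Our main result is a matching lower bound. For orthogonal features, a constant number of further layers raises the required bond dimension from two to $2^{\Omega(N)}$. Both statements hold for all but an arbitrarily small constant fraction of the circuits.

The threshold comes from two competing parts of the output. In one, the evolved observable acts on a single qubit at the encoding layer. This part is a sum of single-angle functions, and its squared norm is of order $(2/5)^{2L}$ when each block has $L$ layers. In the other, the observable has spread over the whole register. Its squared norm is about $2^{-N}$, and its coefficient tensor is highly entangled.

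The two scales can be anticipated from known second-moment calculations~\cite{Dalzell,Ware,Nahum}. However, second moments determine neither the typical size of an exponentially small function nor its Schmidt spectrum, and the standard convergence bound for higher moments~\cite{BHH} applies only at depths far beyond the threshold. Below the threshold we use a martingale argument. Above it, we show that a constant number of layers brings the fourth moments of the state, and of the high-weight part of the observable, within a factor $e^{\beta N}$ of their equilibrium norm, for any fixed $\beta>0$. A spectral gap of any constant size then completes the proof.

Section~\ref{sec:prelim} defines the model, and Sec.~\ref{sec:class} describes its output functions. Section~\ref{sec:deq} derives the threshold and its consequences for noise and for the entropy criterion. Section~\ref{sec:concl} discusses earlier work and the limits of the results. The lemmas are proved in the appendices.

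\section{Preliminaries of the all-to-all VQML model}\label{sec:prelim}

Let $N$ be even. A \emph{layer} consists of a uniformly random perfect matching of the $N$ qubits and an independent Haar-random gate on each matched pair. Let $W_1$ and $W_2$ be independent circuits of $L\ge1$ independent layers each. We study the parallel model
\begin{equation}
f_Q(x)=\Tr\big[O'\,S(x)\rho S(x)^\dagger\big],\qquad
S(x)=\bigotimes_{j=1}^N e^{-i\phi_j(x)Z/2},
\end{equation}
where $O'=W_2^\dagger Z_1W_2$, $\rho=W_1|\mathbf 0\rangle\langle\mathbf 0|W_1^\dagger$, and the $\phi_j$ are fixed pre-processing functions. In the noisy model, as in Ref.~\cite{Shin}, every two-qubit gate is followed by a channel that replaces its two qubits by the maximally mixed state with probability $\gamma$. The operators $O'$ and $\rho$ are then evolved with the noisy gates.

The function $f_Q$ is linear in the feature map $\mathbf T(x)=\bigotimes_j(1,\cos\phi_j(x),\sin\phi_j(x))$. A CMPS model of bond dimension $\chi$ is a function $f_C=\mathbf{C^c}\cdot\mathbf T$, where $\mathbf{C^c}$ is an open-boundary MPS with all bond dimensions at most $\chi$. The order of its sites is arbitrary but is fixed before the circuit is drawn. For a data distribution $\nu$, we write $\|f\|^2=\int f^2d\nu$.

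\begin{definition}[Relative dequantization error]
For $\|f\|>0$, let
\begin{equation}
R_\chi(f)=\inf_{f_C}\frac{\|f-f_C\|^2}{\|f\|^2}\in[0,1],
\end{equation}
where $f_C$ ranges over the CMPS models of bond dimension $\chi$.
\end{definition}

The normalization matters. Deep random circuits have small outputs~\cite{McClean}, so the zero function approximates them in absolute error. The entropies and the regression targets of Ref.~\cite{Shin} are computed from normalized coefficient tensors, and relative error is the corresponding notion of approximation.

We call an encoding \emph{orthogonal} if the Gram matrix of its features is $\operatorname{diag}(1,\frac12,\frac12)^{\otimes N}$. After rescaling the features, this is the setting of Proposition~1 of Ref.~\cite{Shin}. Examples are independent uniform angles, and the exponential encoding $\phi_j(x)=3^{j-1}x$ with $x$ uniform on $[-\pi,\pi]$. All orthogonal encodings give the same inner product on coefficient tensors, so in proofs we may take the angles to be independent and uniform. The \emph{Schmidt coefficients} $s_1(f)\ge s_2(f)\ge\cdots$ across a cut are the singular values of the coefficient matrix in the normalized features. If $h$ has rank at most $\chi$ across that cut, then
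\begin{equation}\label{eq:overlap}
|\langle f,h\rangle|\le\Big(\sum_{i\le\chi}s_i(f)^2\Big)^{1/2}\|h\|
\le\Big(\chi\sum_i s_i(f)^4\Big)^{1/4}\|h\|.
\end{equation}

Throughout, we set
\begin{equation}
\lambda=\frac25,\qquad q=(1-\gamma)^2,\qquad L_*=\frac{N}{2\log_2(5/2)},
\end{equation}
so that $\lambda^{2L_*}=2^{-N}$. All statements are for $N$ sufficiently large in terms of the fixed parameters. The positive constants $C$ and $c$ may change from line to line. They may depend on $K$ when we assume $L\le KN$, but never on $N$, $L$, $\gamma$ or the encoding.

\section{The function class of all-to-all VQML models}\label{sec:class}

\subsection{The additive part}

Expand $O'$ in Pauli strings. The \emph{weight} of a string is the number of qubits on which it acts nontrivially. Write
\begin{equation}
f_Q=f_1+f_{\ge2},
\end{equation}
where $f_1$ comes from the strings of weight one and $f_{\ge2}$ from the rest. The first part is \emph{additive}: $f_1=\sum_jh_j$, with $h_j$ in the span of $1$, $\cos\phi_j$ and $\sin\phi_j$. An additive function is a CMPS model of bond dimension two, because it is the upper right entry of
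\begin{equation}
\prod_{j=1}^N\begin{pmatrix}1&h_j\\0&1\end{pmatrix}.
\end{equation}

\begin{lemma}[The remainder is small on average]\label{lem:rest}
There is an absolute constant $r<1$ such that, for every fixed $K$, every $L\le KN$ and every $x$,
\begin{equation}
\E f_{\ge2}(x)^2\le
\begin{cases}
C\lambda^{2L}(N^{-1}+r^L)+C2^{-N},&\gamma=0,\\
C(q\lambda)^{2L}(N^{-1}+r^L),&1/N\le\gamma<1.
\end{cases}
\end{equation}
\end{lemma}

\begin{lemma}[The additive part is rarely too small]\label{lem:add}
For all $K,\delta>0$ there is $\eta>0$ such that, for $L\le KN$, $0\le\gamma<1$, and any encoding and data distribution,
\begin{equation}
\Prob\big[\|f_1\|^2\ge\eta\,(q\lambda)^{2L}\big]\ge1-\delta.
\end{equation}
\end{lemma}

The proofs are in Appendices~\ref{app:second} and~\ref{app:typical}. Lemma~\ref{lem:add} loses only a constant factor over a linear number of layers, and it cannot follow from second moments alone. Random Clifford gates have the same second moments, but for them $O'$ is a single string and $f_1$ usually vanishes.

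\subsection{The spread part}

Beyond $L_*$, the output is close to a function that has no large Schmidt coefficient.

\begin{lemma}[The spread part has a flat spectrum]\label{lem:flat}
Let $\gamma=0$ and $L\ge L_*$, and let the encoding be orthogonal. There is a circuit-dependent function $\tilde f$ in the span of the features such that
\begin{align}
\E\,2^N\|f_Q-\tilde f\|^2&\le C4^{-(L-L_*)}+o(1),\label{eq:flat1}\\
\E\big(2^N\|\tilde f\|^2-1\big)^2&\le C4^{-(L-L_*)}+o(1),\label{eq:flat2}\\
\E\,4^N\sum_i s_i(\tilde f)^4&\le e^{-c_1N}.\label{eq:flat3}
\end{align}
Here the cut is any fixed partition of the sites into halves, $c_1>0$ is an absolute constant, and $o(1)\to0$ as $N\to\infty$, uniformly in $L$.
\end{lemma}

The proof is in Appendix~\ref{app:fourth}.

\section{Dequantization using classical MPS models}\label{sec:deq}

\subsection{Non-dequantizable models}

\begin{theorem}[Exponential bond dimension is necessary above $L_*$]\label{thm:lower}
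There is an absolute constant $c>0$ with the following property. For all $\epsilon,\delta\in(0,1)$ there is a constant $L_0$ such that, for the noiseless model with an orthogonal encoding and any $L\ge L_*+L_0$,
\begin{equation}
\Prob\big[R_\chi(f_Q)\ge1-\epsilon\ \text{ for all }\chi\le2^{cN}\big]\ge1-\delta.
\end{equation}
\end{theorem}

\begin{proof}
Apply Markov's inequality to the three bounds of Lemma~\ref{lem:flat}. For $L_0$ and $N$ large, the following hold together with probability at least $1-\delta$:
\begin{equation}
\|f_Q\|\ge\tfrac12\,2^{-N/2},\qquad
\|f_Q-\tilde f\|\le\tfrac{\sqrt\epsilon}{4}\,2^{-N/2},\qquad
\sum_is_i(\tilde f)^4\le e^{-c_1N/2}4^{-N}.
\end{equation}
Let $f_C\ne0$ have bond dimension $\chi\le e^{c_1N/4}$. Equation~\eqref{eq:overlap} at the middle cut gives
\begin{equation}
\frac{|\langle f_Q,f_C\rangle|}{\|f_C\|}
\le\Big(e^{-c_1N/16}+\tfrac{\sqrt\epsilon}{4}\Big)2^{-N/2}\le\sqrt\epsilon\,\|f_Q\|.
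\end{equation}
Hence $\|f_Q-f_C\|^2\ge(1-\epsilon)\|f_Q\|^2$.
\end{proof}

\subsection{Dequantizable models}

\begin{theorem}[Bond dimension two suffices below $L_*$, or with weak noise]\label{thm:upper}
For all $\epsilon,\delta\in(0,1)$ and $K\ge1$ there is a constant $L_0$ such that, for any encoding and data distribution,
\begin{equation}
\Prob\big[R_2(f_Q)\le\epsilon\big]\ge1-\delta
\end{equation}
in each of the following cases:
\begin{itemize}
\item[(a)] $\gamma=0$ and $L_0\le L\le L_*-L_0$;
\item[(b)] $1/N\le\gamma<1$ and $L_0\le L\le KN$.
\end{itemize}
\end{theorem}

\begin{proof}
In case (a), $2^{-N}\le\lambda^{2L_0}\lambda^{2L}$. Apply Markov's inequality to Lemma~\ref{lem:rest}, and use Lemma~\ref{lem:add} with $\delta/2$. In both cases, with probability at least $1-\delta$,
\begin{equation}
\frac{\|f_{\ge2}\|^2}{\|f_1\|^2}\le\frac{C}{\eta\delta}\big(N^{-1}+r^{L_0}+\lambda^{2L_0}\big).
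\end{equation}
The right side is at most $\epsilon/4$ for $L_0$ and $N$ large. Then $\|f_Q\|\ge\|f_1\|/2$, and the choice $f_C=f_1$ proves the claim.
\end{proof}

For $L<L_0$, the output depends on at most $2^{L_0}$ angles, so it has an exact representation with a constant bond dimension. Theorems~\ref{thm:lower} and~\ref{thm:upper} therefore leave only a bounded number of noiseless depths undecided, at given $\epsilon$ and $\delta$.

\subsection{The entropy criterion near the threshold}

For an orthogonal encoding, let $S_2^{\max}$ be the maximum over all MPS cuts of $-\log_2\sum_i s_i(f_Q)^4/\|f_Q\|^4$. Reference~\cite{Shin} uses $2^{S_2^{\max}}$ as an estimate of the required bond dimension. This estimate misses the transition.

\begin{proposition}[The R\'enyi-2 entropy does not jump]\label{prop:renyi}
Let $\gamma=0$ and $L_*\le L\le N/2$, and let the encoding be orthogonal. For every $\delta>0$ there is a constant $C_\delta$ such that, with probability at least $1-\delta$,
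\begin{equation}
S_2^{\max}\le4\log_2(5/2)\,(L-L_*)+C_\delta.
\end{equation}
\end{proposition}

\begin{proof}
Let $\mathcal A$ be the orthogonal projection onto the additive functions. Appendix~\ref{app:second} shows that, in this range,
\begin{equation}\label{eq:two}
\E\|f_Q\|^2\le C2^{-N},\qquad \E\|\mathcal Af_{\ge2}\|^2\le C\lambda^{2L}/N.
\end{equation}
Since $\mathcal Af_Q=f_1+\mathcal Af_{\ge2}$, Lemma~\ref{lem:add} and Markov's inequality give
$\|\mathcal Af_Q\|^2\ge\eta'\lambda^{2(L-L_*)}\|f_Q\|^2$ with probability at least $1-\delta$, where $\eta'>0$ depends only on $\delta$. The function $\mathcal Af_Q$ has rank at most two across every cut. Equation~\eqref{eq:overlap} thus gives $2s_1(f_Q)^2\ge\|\mathcal Af_Q\|^2$ at every cut. Keeping only the term $i=1$ in the entropy proves the bound.
\end{proof}

For example, at $L=\lceil L_*+\log\log N\rceil$, the quantity $2^{S_2^{\max}}$ is typically at most polylogarithmic in $N$, while the required bond dimension is exponential.

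\section{Conclusions and Discussions}\label{sec:concl}

For random all-to-all parallel models with orthogonal features, dequantization by CMPS models at fixed relative error has a sharp depth threshold. The required bond dimension is at most two shortly before $L_*\approx0.378N$ and exponential shortly after it. A noise rate of $1/N$ removes this transition from all linear depths. This gives rigorous counterparts, for this architecture, of the numerical conclusions of Ref.~\cite{Shin} on depth and noise.

Several ingredients come from earlier work on random circuits. The Markov chain on Pauli strings and the orthogonality of Pauli paths are standard~\cite{HarrowLow,Aharonov}, and our dual chain is the biased walk of Ref.~\cite{Dalzell}. Ware \emph{et al.}~\cite{Ware} identified the eigenvalue $2/5$ for this architecture. They also found a transition in the averaged cross-entropy benchmark at noise rates of order $1/N$ (see also Ref.~\cite{Morvan}), and the same eigenvalue crossing underlies Theorem~\ref{thm:upper}(b). Nahum \emph{et al.}~\cite{Nahum} described the competition between narrow and spread operator histories in correlation functions. Angrisani \emph{et al.}~\cite{Angrisani} proved that low-weight truncation has small additive error for general locally scrambling circuits. These works do not determine the bond dimension of a typical normalized output. Our martingale argument follows the weak-disorder method for directed polymers~\cite{Bolthausen,Comets}, and Lemma~\ref{lem:nash} is in the spirit of Nash inequalities for Markov chains~\cite{DSC}. It was already known that a small R\'enyi-2 entropy does not guarantee approximability~\cite{Schuch}. Proposition~\ref{prop:renyi} shows that this failure occurs for typical members of a natural family of VQML models.

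We emphasize the limits of these results. They concern random gates rather than trained ones, and we have not bounded the cost of dequantization when $\epsilon$ or $\delta$ tends to zero with $N$. The constant $c$ in Theorem~\ref{thm:lower} is small, and we do not know its optimal value. The outputs near $L_*$ are exponentially small, so the lower bound does not give a usable quantum advantage. Finally, our proofs use the random matchings and do not cover the nearest-neighbor ansatz simulated in Ref.~\cite{Shin}. The noisy simulations there show $S_2^{\max}$ approaching one, which is the largest value that an additive function can have. It would be interesting to know whether the same mechanism is responsible.

\appendix

\section{Second moments}\label{app:second}

\subsection{Pauli paths and the dual chain}

Fix $x$. By Haar invariance, $S(x)$ can be absorbed into the last layer of $W_1$. Expand the observable in Pauli strings after each of the $2L$ layers, starting from the measurement. This writes $f_Q(x)$ as a sum over paths of strings.

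A Haar-random two-qubit gate fixes the identity. Its transfer coefficients between the $15$ other strings are uncorrelated, with mean zero and variance $1/15$. Distinct paths are therefore uncorrelated, and their mean squared amplitudes define a Markov chain. In one step, each matched pair that meets the current support receives a uniformly random non-identity string. Let $w_t$ be the weight after $t$ steps, and let $\#$ count the gates that have met the support. The sum $f_{\mathcal H}$ of the paths whose weight history lies in a set $\mathcal H$ satisfies
\begin{equation}\label{eq:paths}
\E f_{\mathcal H}(x)^2=\E\big[\mathbf 1_{\mathcal H}\,q^{\#}\,3^{-w_{2L}}\big],\qquad w_0=1.
\end{equation}
The last factor is the probability that the final string contains only $I$ and $Z$.

Define a second chain on subsets $B$ of the qubits. Draw a random matching, and call a pair \emph{split} if exactly one of its qubits is in $B$. Each split pair independently joins $B$ with probability $1/5$ and leaves it otherwise. If there is noise, each pair now in $B$ is then deleted independently with probability $1-q$.

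Let $\Sigma$ be the support of a string, and let primes denote one step. Then
\begin{equation}
\E\big[q^\#\mathbf 1(\Sigma'\subseteq B)\big]=\Prob[\Sigma\subseteq B'].
\end{equation}
Indeed, for a given matching, a pair that meets $\Sigma$ contributes the factor $q$, $q/5$ or $0$ to both sides, according to whether it has two, one or no qubits in $B$. Put $n_t=|B_t|$ and $D(k,n)=\binom nk/\binom Nk$. Iterating and averaging over relabelings of the qubits gives the duality
\begin{equation}\label{eq:dual}
\E\big[q^\#D(w_t,n)\,\big|\,w_0=k\big]=\E\big[D(k,n_t)\,\big|\,n_0=n\big].
\end{equation}
If $n_0\sim\mathrm{Bin}(N,p)$, then $\E D(k,n_0)=p^k$. The factor $3^{-w_{2L}}$ in Eq.~\eqref{eq:paths} thus corresponds to $p=1/3$.

\subsection{Estimates for the dual chain}

For a state $n$, write
\begin{equation}
m=N-n,\qquad y=\frac nN=D(1,n),\qquad u=\Big(\frac{n}{m+1}\Big)^2\ge y^2,
\end{equation}
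and define $m_t$, $y_t$ and $u_t$ from $n_t$ in the same way.

\begin{lemma}\label{lem:chain}
Let $\gamma=0$ and $\mu=0.395$. There are absolute constants $m_*\ge1$ and $C$ for which the following holds. Let $\tau$ be the first time at which $m_t<m_*$, and put $\lambda_N=\lambda+C/N$ and $\alpha_t=C\sqrt N/t$. From any initial state $n$:
\begin{itemize}
\item[(i)] $Y_t:=\E[y_t;\tau>t]\le C\lambda_N^t(y+u)$, and $U_t:=\E[u_t;\tau>t]\le C(\mu^t+\lambda_N^t/N)(y+u)$.
\item[(ii)] $4^{-m_t}$ is a martingale, and $\Prob[\tau<\infty]\le C4^{-m}$.
\item[(iii)] $\Prob[0<n_t<N]\le\alpha_t$, and $\E[4^{-m_t};0<n_t<N]\le\alpha_t4^{-m}$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) The state $n=0$ is absorbing, so let $n\ge1$ and $m\ge m_*$. There are $nm/(N-1)$ split pairs on average, and each lowers $n$ by $3/5$ on average. The means $\bar n$ and $\bar m$ after one step therefore satisfy
\begin{equation}
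\bar n\le n\,\frac{2+3y}5,\qquad \bar m\ge m\,\frac{5+3y}5,\qquad
\frac{\bar n}{\bar m}\le\frac58\,\frac nm.
\end{equation}
In particular, $\E y'\le\lambda y+u$.

Reveal the partners and the coins of the qubits in the smaller of $B$ and its complement, one at a time. The Doob martingale of $n'$ has bounded increments, because exchanging two possible partners changes at most two pairs. Hence $\operatorname{Var}n'\le Cn$, and Azuma's inequality gives $\Prob[m'<(1-a)\bar m]\le e^{-ca^2m}$ for $0<a<1$. Since $u'\le N^2$,
\begin{equation}
\E u'\le\frac1{(1-a)^2}\Big(\frac{25}{64}\frac{n^2}{m^2}+\frac{Cn}{m^2}\Big)+N^2e^{-ca^2m}.
\end{equation}
The ratio $n/m^2$ is at most $4y/N$ if $n\le N/2$, and at most $8u/N$ otherwise. Also $N\le n(m+1)$, so $N^2\le(m+1)^4u$. Because $25/64<\mu$, we can choose $a$ small and then $m_*$ large so that
\begin{equation}\label{eq:drift}
\E y'\le\lambda y+u,\qquad \E u'\le\mu u+Cy/N\qquad(m\ge m_*).
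\end{equation}
It follows that $Y_t+U_t/(\lambda-\mu)$ is multiplied by at most $\lambda_N$ in each step. This bounds $Y_t$. Substituting that bound into $U_{t+1}\le\mu U_t+CY_t/N$ bounds $U_t$.

(ii) A split pair multiplies $4^{n}$ by $\frac15\cdot4+\frac45\cdot\frac14=1$ on average. The bound on $\tau$ follows by optional stopping.

(iii) Resolve the split pairs one at a time. Then $n$ follows a walk with steps $+1$ and $-1$ of probabilities $1/5$ and $4/5$. On average this walk takes at most $5N/3$ steps and visits each level at most $5/3$ times. A layer that starts at $0<n<N$ has at least $\min(n,m)/2$ split pairs on average, and it has at least one with probability at least $1/2$. Thus the expected number of layers that start with $\min(n,m)\ge\sqrt N$ is $O(\sqrt N)$. Each of the at most $2\sqrt N$ other non-absorbing levels accounts for $O(1)$ layers on average. The mean absorption time is therefore $O(\sqrt N)$, which gives the first bound.

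Weighting the trajectories by $4^{n_t-n_0}$ exchanges the probabilities $1/5$ and $4/5$. Under this weighting, $m_t$ follows the original chain. The second bound therefore follows from the first.
\end{proof}

We will average these bounds over $n_0\sim\mathrm{Bin}(N,p)$ with $p=1/3$ or $p=2/5$. In both cases $\E(y+u)\le C$, because $u\le1$ outside the exponentially unlikely event $n_0>N/2$. Moreover $\E4^{-m}=[(1+3p)/4]^N$, which equals $2^{-N}$ for $p=1/3$. For $t\le2KN$ we have $\lambda_N^t\le C\lambda^t$.

\subsection{Proof of Lemma~\ref{lem:rest}}

Put $G(n)=\E[\mathbf 1(w_L\ge2)\,q^\#D(w_L,n)]\le1$. By Eqs.~\eqref{eq:paths} and~\eqref{eq:dual},
\begin{equation}
\E f_{\ge2}(x)^2=\E G(n_L),\qquad n_0\sim\mathrm{Bin}(N,1/3).
\end{equation}

Let $\gamma=0$. Dropping the indicator and using duality and Lemma~\ref{lem:chain}, we find
\begin{equation}
G(n)\le\E[y_L\,|\,n_0=n]\le C\lambda^L(y+u)+C4^{-m}.
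\end{equation}
For $n\ge N/2$ we have $y\le2u$. For $n<N/2$ and $k\ge2$ we have $D(k,n)\le(2y)^2D(k,N/2)$, so that $G(n)\le4y^2G(N/2)$. In both cases,
\begin{equation}\label{eq:G}
G(n)\le C\lambda^Lu+C(4^{-m}+2^{-N}).
\end{equation}
We use this bound on the event $\tau>L$, and $G\le1$ elsewhere. Lemma~\ref{lem:chain} gives
\begin{equation}
\E G(n_L)\le C\lambda^L(\mu^L+\lambda^L/N)+C2^{-N}.
\end{equation}
This is the noiseless claim, with $r=\mu/\lambda$.

Now let $\gamma\ge1/N$ and $q_0=(1-1/N)^2$. Every path meets at least $2L$ gates, so $q^\#\le(q/q_0)^{2L}q_0^\#\le Cq^{2L}q_0^\#$. It is therefore enough to treat $\gamma=1/N$. We claim that Eq.~\eqref{eq:drift} then holds for \emph{all} $n$, with $u$ replaced by
\begin{equation}
\hat u=u+N^34^{-m}\mathbf 1(n\ge1).
\end{equation}
Deletions only decrease $y$ and $u$. The bound on $\E y'$ thus still holds for all $n$, and the bound on $\E u'$ still holds for $m\ge m_*$. For $n\ge1$, there are two cases.

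If $m>\sqrt N$, the new term has mean at most $N^34^{-\sqrt N}\le y/N$ after one step. If $m\le\sqrt N$, at least $N/2-m$ pairs lie inside $B$, and their possible deletion gives
\begin{equation}
\E4^{-m'}\le\big[1-\tfrac{15}{16}(1-q_0)\big]^{N/2-m}4^{-m}\le\big(e^{-15/16}+o(1)\big)4^{-m}.
\end{equation}
Here $e^{-15/16}<0.392<\mu$. When $m<m_*$, this margin also absorbs $\E u'\le N^2=o(N^34^{-m})$. This proves the claim.

Lemma~\ref{lem:chain}(i) now holds with $\hat u$ and without any stopping. So does Eq.~\eqref{eq:G}, without its second term. Since $\E\hat u\le C$ initially, the noisy claim follows. \hfill$\square$

\subsection{Proof of Eq.~(\ref{eq:two})}

Let $\gamma=0$ and $L_*\le L\le N/2$. With $n_0\sim\mathrm{Bin}(N,1/3)$, duality and Lemma~\ref{lem:chain} give
$\E\|f_Q\|^2=\E y_{2L}\le C(\lambda^{2L}+2^{-N})\le C2^{-N}$.

For the second bound, write $O'=\sum_Pb_PP$ and $a_P=\Tr(P\rho)$. Then $f_Q=\sum_{P,P'}b_P\Gamma_{PP'}(x)a_{P'}$. The matrix $\Gamma$ preserves supports, and on a given support it is a tensor product of $3\times3$ rotations about the $z$ axis. On a support of size $k$, we therefore have $\sum_{P,P'}\|\mathcal A\Gamma_{PP'}\|^2=1+2k$. The families $(b_P)$ and $(a_P)$ are independent of each other. Within each family, distinct coefficients are uncorrelated, and the second moments depend only on the support. Hence
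\begin{equation}
\E\|\mathcal Af_{\ge2}\|^2=\sum_{k\ge2}\Prob[w_L=k]\,\frac{1+2k}{3^k}\,\E D(k,n_L)
\le C\,\E\big[(2/5)^{w_L}\big]\,\E y_L^2.
\end{equation}
By Lemma~\ref{lem:chain}, $\E y_L^2\le C(\mu^L+\lambda^L/N+2^{-N})\le C\lambda^L/N$. Duality with $p=2/5$ gives $\E(2/5)^{w_L}\le C(\lambda^L+0.55^N)$. This is at most $C\lambda^L$, because $L\le N/2$ and $\lambda^{1/2}>0.55$. \hfill$\square$

\section{Typical size of the additive part}\label{app:typical}

\subsection{A single gate}

Let $H=\sum_P\omega_PP$ be a traceless Hermitian two-qubit operator, with $\omega\in\mathbb R^{15}$ a unit vector. For a Haar-random gate $V$, let $\zeta$ be the sum of the squared coefficients of $X\otimes I$, $Y\otimes I$ and $Z\otimes I$ in $VHV^\dagger$.

\begin{lemma}\label{lem:gate}
For every unit vector $\omega$, $\E\zeta=1/5$ and $\E\zeta^2\le1/14$. Moreover, $\sup_\omega\Prob[\zeta\le a]\to0$ as $a\to0$.
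\end{lemma}

\begin{proof}
Each of the $15$ coefficients has mean square $1/15$, which gives the mean.

The second moment is a conjugation-invariant quartic form in $H$, hence a combination of $(\Tr H^2)^2$ and $\Tr H^4$. On the unit sphere it is thus an affine function of $\Tr H^4$, and $\Tr H^4$ is smallest at $H=Z\otimes I$. For this $H$, the coefficient of $Z\otimes I$ in $VHV^\dagger$ is $\kappa=e_1+e_2-1$, where $e_1,e_2$ are the squared singular values of a $2\times2$ corner of $V$. They have the Jacobi density $6(e_1-e_2)^2$ on $[0,1]^2$~\cite{Collins}. So $\kappa$ has density $2(1-|\kappa|)^3$ on $[-1,1]$, and $\E\kappa^4=1/70$. Rotation invariance of the three coefficients gives $\E\zeta^2=5\,\E\kappa^4=1/14$.

If instead $\omega$ is uniform on the sphere, then $\zeta$ has the $\mathrm{Beta}(3/2,6)$ law, whose second moment is $1/17<1/14$. The affine function is therefore decreasing, and $1/14$ is its maximum on the sphere.

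Finally, for each $\omega$, $\zeta$ is a nonzero analytic function of $V$, so it is almost surely positive. The continuous functions $\omega\mapsto\E[a/(a+\zeta)]$ thus decrease to zero as $a\to0$. By Dini's theorem they do so uniformly.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:add}}

It suffices to find, for every $\delta$, an $\eta>0$ such that
\begin{equation}\label{eq:pointwise}
\Prob\big[f_1(x)^2<\eta(q\lambda)^{2L}\big]\le\delta\qquad\text{for every }x.
\end{equation}
Indeed, by Markov's inequality, the set of inputs with such a small value then has measure at most $1/2$ with probability at least $1-2\delta$. In that event $\|f_1\|^2\ge\frac12\eta(q\lambda)^{2L}$.

\emph{A lower bound on the Bloch vectors.}
Fix $x$ and absorb $S(x)$ as before. Evolve $|\mathbf 0\rangle\langle\mathbf 0|$ forward, and discard the Pauli components of weight at least two after $L$ layers. Let $\bm a_j\in\mathbb R^3$ list the traces of the current operator against $X_j$, $Y_j$ and $Z_j$. Discarding does not change these vectors, and $f_1(x)$ is the third component of $\bm a_1$ after $2L$ layers.

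A gate on $(i,j)$ rotates the vector $\omega$ of the $15$ components supported in $\{i,j\}$, and $|\omega|^2\ge|\bm a_i|^2+|\bm a_j|^2$. Afterward $|\bm a_j'|^2=q\zeta_j|\omega|^2$, with $\zeta_j$ as in Lemma~\ref{lem:gate} for the direction of $\omega$. If $\omega=0$, we use any fixed direction. Define masses by
\begin{equation}
z_j=1\ \text{ initially},\qquad z_j'=\xi_j(z_i+z_j),\qquad \xi_j=\zeta_j/\lambda.
\end{equation}
By induction, $|\bm a_j|^2\ge(q\lambda)^tz_j$ after $t$ layers. Given the earlier gates and all matchings, the factors belonging to different pairs of a layer are independent. They satisfy $\E\xi_j=1/2$, $\E\xi_j^2\le25/56$ and $\xi_i+\xi_j\le5/2$.

\emph{The masses remain spread out.}
Let $\langle\cdot\rangle$ denote the average over qubits. Put $p=2.1$ and
\begin{equation}
M=\langle z\rangle,\qquad I=\langle z^2\rangle/M^2,\qquad J=\langle z^p\rangle/M^p.
\end{equation}
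Jensen's inequality gives $1\le I\le I^{p-1}\le J$. The choice of $p$ ensures that
\begin{equation}
2\,\E\xi_j^p\le\tfrac{25}{28}(5/2)^{0.1}<0.98.
\end{equation}
Use $(z_i+z_j)^p\le z_i^p+z_j^p+C(z_i^{p-1}z_j+z_iz_j^{p-1})$, and average over the matching. Conditional on the past, Young's inequality then gives
\begin{equation}\label{eq:pmoment}
\E\langle z'^p\rangle\le0.98\langle z^p\rangle+C\langle z^{p-1}\rangle M\le0.99\langle z^p\rangle+CM^p.
\end{equation}

Let $\Delta=M'/M-1$. Given the past and the matching, $M'/M$ has mean one and is a sum of independent terms, one per pair, each lying in $[0,\frac52(z_i+z_j)/(NM)]$. Call a step \emph{bad} if $\Delta<-10^{-3}$. The variance formula and Hoeffding's inequality give, conditional on the past,
\begin{equation}\label{eq:Delta}
\E\Delta=0,\qquad \E\Delta^2\le\frac{CI}{N},\qquad
\Prob[\text{bad}]\le e^{-cN/I}\le C\Big(\frac IN\Big)^{p-1}\le\frac{CJ}{N^{1.1}}.
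\end{equation}
Let $\mathcal G_t$ be the event that none of the first $t$ steps is bad. Since $0.99\cdot0.999^{-p}<0.995$, Eq.~\eqref{eq:pmoment} implies
\begin{equation}
\E[J_{t+1};\mathcal G_{t+1}]\le0.995\,\E[J_t;\mathcal G_t]+C.
\end{equation}
Hence $\E[J_t;\mathcal G_t]\le C$ for all $t$. By Eq.~\eqref{eq:Delta}, a bad step occurs within $2KN$ steps with probability $O(N^{-0.1})$.

\emph{The total mass does not collapse.}
On $\mathcal G_t$ we have $\ln M_t\ge\sum_{k\le t}(\Delta_k-\Delta_k^2)$. The sum $\sum_{k\le t}\mathbf 1_{\mathcal G_{k-1}}\Delta_k$ is a martingale, and its second moment is
\begin{equation}
\sum_{k\le t}\E[\Delta_k^2;\mathcal G_{k-1}]\le Ct/N.
\end{equation}
By Markov's inequality, there is $\eta_1=\eta_1(K,\delta)>0$ such that, at any given $t\le2KN$, both $M_t\ge\eta_1$ and $I_t\le1/\eta_1$ hold with probability at least $1-\delta/3$. The Paley--Zygmund inequality then shows that at least a fraction $\eta_1/4$ of the qubits have $z_j\ge\eta_1/2$. Call these qubits \emph{heavy}.

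\emph{Reaching the measured qubit.}
Take $t=2L-T$ for a constant $T$. With probability $1-o(1)$, the backward light cone of qubit $1$ over the last $T$ layers contains $2^T-1$ other qubits. They form a uniformly random set, independent of the earlier layers. Choose $T=T(K,\delta)$ so that this set contains a heavy qubit with probability at least $1-\delta/3$.

Select a path of gates from that qubit to qubit $1$, using only the matchings and the first $t$ layers. The final mass $z_1$ is at least $\eta_1/2$ times a product of $T$ factors $\xi$. By the last assertion of Lemma~\ref{lem:gate}, all these factors exceed a suitable positive constant with probability at least $1-\delta/6$. If $2L\le T$, we use the same argument along qubit $1$, starting from $z_1=1$.

Finally, the law of the last vector $\bm a_1$ is rotation invariant. Its third component thus has modulus at least $(\delta/6)|\bm a_1|$ with probability at least $1-\delta/6$. This proves Eq.~\eqref{eq:pointwise}. \hfill$\square$

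\section{Fourth moments}\label{app:fourth}

In this appendix $\gamma=0$, and $\|\cdot\|_2$ is the Hilbert--Schmidt norm.

\subsection{The moment operator}

Let $\M_N(v)=\E[V^{\otimes4}vV^{\dagger\otimes4}]$, where $V$ is one layer. Let $\Pi_N$ be the same map for a Haar-random unitary on all $N$ qubits. Thus $\Pi_N$ is the orthogonal projection onto the span of the $24$ operators $V_\sigma$ that permute the four copies. The normalized operators $4^{-N}V_\sigma$ have mutual overlaps at most $2^{-N}$. For a fixed matching, the average over the gates is also an orthogonal projection. Hence $\Pi_N\le\M_N\le1$, and $\M_N$ describes the Heisenberg picture as well.

We use the following case of Theorem~5 of Brand\~ao, Harrow and Horodecki~\cite{BHH}. Apply independent Haar-random gates either to the pairs $(1,2),\dots,(N-1,N)$ or to the pairs $(2,3),\dots,(N-2,N-1)$, each with probability $1/2$. The fourth-moment operator of this step is within $1-g$ of $\Pi_N$ in operator norm, where $g>0$ is independent of $N$.

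Adding a gate on $(N,1)$ in the second case only decreases the corresponding projection. Averaging over relabelings of the qubits then produces $\M_N$. Therefore, for all even $N\ge4$,
\begin{equation}\label{eq:gap}
\M_N\le\Pi_N+(1-g)(1-\Pi_N).
\end{equation}
This gap alone would take a large multiple of $N$ layers to reduce a norm from $1$ to the equilibrium scale $4^{-N}$. The next lemma achieves most of that reduction in a constant number of layers.

\begin{lemma}\label{lem:nash}
For every $\beta>0$ there is $c_\beta>0$ such that the following holds. Let $X$ be a random operator on $N$ qubits with
\begin{equation}\label{eq:hyp}
\E\|\Tr_FX\|_2^4\le e^{\beta N}\qquad\text{for every set }F\text{ of qubits},
\end{equation}
and let $v=\E X^{\otimes4}$. Then
\begin{equation}
\|\M_Nv\|_2^2\le e^{-c_\beta N}\|v\|_2^2+e^{4\beta N}16^{-N}.
\end{equation}
\end{lemma}

\begin{proof}
Fix an even $b\ge6$ with $96^{1/b}\le e^\beta$. Write $N$ as a sum of $\ell\le N/b$ even numbers in $[b,2b]$. A uniform matching can be drawn by first choosing a uniform partition into blocks of these sizes, and then independent uniform matchings inside the blocks. So $\M_N$ is an average of tensor products of the moment operators of the blocks. Applying Eq.~\eqref{eq:gap} in each block gives
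\begin{equation}\label{eq:blocks}
\|\M_Nv\|_2^2\le\langle v,\M_Nv\rangle
\le\E_{\rm partition}\sum_{E}(1-g)^{|E|}\big\|\Pi^\perp_E\Pi_{E^c}v\big\|_2^2.
\end{equation}
Here $E$ ranges over sets of blocks. The map $\Pi_{E^c}$ is the product of the Haar projections of the blocks outside $E$, and $\Pi_E^\perp$ is the product of the complementary projections of the blocks in $E$. These joint projections sum to the identity. The terms with $|E|\ge\beta N/(6b)$ therefore contribute at most $e^{-c_\beta N}\|v\|_2^2$, where $c_\beta=g\beta/(6b)$.

Any other set $E$ contains at most $\beta N/3$ qubits, and $16^{\beta N/3}\le e^{\beta N}$. In one block, the Gram matrix of the normalized permutations $|\sigma\rangle$ is at least $1-23\cdot2^{-b}\ge1/2$. The Haar projection of that block is therefore at most $2\sum_\sigma|\sigma\rangle\langle\sigma|$. It follows that
\begin{equation}
\|\Pi_{E^c}v\|_2^2\le2^\ell e^{\beta N}16^{-N}\sum_{\bm\sigma}
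\big\|\E\Tr_{E^c}\big[V_{\bm\sigma}^\dagger X^{\otimes4}\big]\big\|_2^2,
\end{equation}
where $\bm\sigma$ assigns a permutation to each block outside $E$.

For $k=1,\dots,4$, let $F_k$ be the union of the blocks whose permutation fixes copy $k$. The partial trace above is a contraction of the four tensors $\Tr_{F_k}X$, in which every contracted index joins two different tensors. Contract them one after another. By the Cauchy--Schwarz inequality, the norm of the result is at most $\prod_k\|\Tr_{F_k}X\|_2$. By H\"older's inequality and Eq.~\eqref{eq:hyp}, the mean of this product is at most $e^{\beta N}$.

There are at most $2^\ell$ sets $E$ and $24^\ell$ assignments $\bm\sigma$. The remaining terms of Eq.~\eqref{eq:blocks} thus total at most $96^\ell e^{3\beta N}16^{-N}\le e^{4\beta N}16^{-N}$.
\end{proof}

\subsection{Truncating the observable}

Fix $\beta=g/40$ and $T=\lceil3/c_\beta\rceil$. Every density matrix satisfies Eq.~\eqref{eq:hyp}. To obtain the same hypothesis for the observable, we remove its low-weight components.

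Put $t_0=\lfloor N/10\rfloor$ and $t_1=t_0+T$. Evolve $Z_1$ backward through $W_2$. After each of the layers $t_0,\dots,t_1$, discard all strings of weight below $(3/4-\beta/5)N$. Let $\tilde O_t$ be the operator after $t$ layers, and define
\begin{equation}
X_t=2^{-N/2}\tilde O_t,\qquad \tilde f(x)=\Tr\big[\tilde O_L\,S(x)\rho S(x)^\dagger\big].
\end{equation}
Then $X_t$ is Hermitian and traceless, and $\|X_t\|_2\le1$.

\emph{The hypothesis holds.}
Let $t_0\le t\le t_1$. Let $\pi_F\le1$ be the sum of the squared coefficients in $\tilde O_t$ of the strings that act trivially on $F$. Then $\|\Tr_FX_t\|_2^2=2^{|F|}\pi_F$. Each retained string has at most $(1/4+\beta/5)N$ identity factors, and the law of $\tilde O_t$ is invariant under permutations of the qubits $2,\dots,N$. Therefore
\begin{equation}
\E\|\Tr_FX_t\|_2^4\le4^{|F|}\,\E\pi_F
\le4\Big[\Big(1+\frac{4\beta}5\Big)\frac N{N-1}\Big]^{|F\setminus\{1\}|}\le e^{\beta N}.
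\end{equation}

\emph{Little is discarded.}
Let $\mathcal B$ be the event that $w_t<(3/4-\beta/5)N$ for some $t_0\le t\le t_1$. By Lemma~\ref{lem:chain}(ii) and (iii), the dual chain started at $n=N-m$ satisfies
\begin{equation}\label{eq:absorb}
(1-\alpha_t)4^{-m}-4^{-N}\le\Prob[n_t=N]\le4^{-m}.
\end{equation}
For $t\ge t_0$ we have $\alpha_t=O(N^{-1/2})$. Duality thus gives $\E D(w_t,N-m)=4^{-m}+o(1)$ for $m=1,2$. Up to $O(1/N)$, these are the first two moments of $1-w_t/N$. So $w_t/N\to3/4$ in probability, and $\Prob[\mathcal B]=o(1)$ because $T$ is constant.

Now put $t=2L-t_1$, and run an independent dual chain from $\mathrm{Bin}(N,1/3)$. Equations~\eqref{eq:paths} and~\eqref{eq:dual} give
\begin{equation}
\E\|f_Q-\tilde f\|^2=\E\big[\mathbf 1_{\mathcal B}\,D(w_{t_1},n_t)\big].
\end{equation}
The event $\tau\le t$ contributes at most $C2^{-N}\Prob[\mathcal B]$. On the event $\tau>t$, we drop $\mathbf 1_{\mathcal B}$ and apply duality again. This bounds the contribution by
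\begin{equation}
\E[y_{2L};\tau>t]\le\E[y_{2L};\tau>2L]+\Prob[t<\tau<\infty]\le C\lambda_N^{2L}+C\alpha_t2^{-N}.
\end{equation}
The last term comes from Lemma~\ref{lem:chain}(ii) applied at time $t$, followed by (iii). Since $\lambda_N\le1/2$, we have $\lambda_N^{2L}\le C2^{-N}4^{-(L-L_*)}$ for all $L\ge L_*$. This proves Eq.~\eqref{eq:flat1}.

Equation~\eqref{eq:absorb} also gives $\E\|f_Q\|^2=\E y_{2L}\ge(1-o(1))2^{-N}$. The retained and the discarded paths are uncorrelated, so
\begin{equation}\label{eq:mean}
\E\,2^N\|\tilde f\|^2\ge1-C4^{-(L-L_*)}-o(1).
\end{equation}

\subsection{Completing the proof of Lemma~\ref{lem:flat}}

Let $v_t=\E X_t^{\otimes4}$. A truncation acts on $v_t$ as an orthogonal projection, so it does not increase the norm. Starting from $\|v_{t_0}\|_2\le1$, apply Lemma~\ref{lem:nash} $T$ times. Since $e^{-c_\beta TN}\le16^{-N}$, we obtain $\|v_{t_1}\|_2^2\le e^{5\beta N}16^{-N}$. At least $N/4$ layers of $W_2$ remain. By Eq.~\eqref{eq:gap}, the operator $v=v_L$ therefore satisfies
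\begin{equation}\label{eq:close}
\|v\|_2\le e^{5\beta N/2}4^{-N},\qquad
\|v-\Pi_Nv\|_2\le e^{-gN/4}e^{5\beta N/2}4^{-N}.
\end{equation}
The same argument, without truncation, proves Eq.~\eqref{eq:close} for $v=\E\rho^{\otimes4}$.

For any four inputs, independence of $W_1$ and $W_2$ gives
\begin{equation}
\E\prod_{k=1}^4\tilde f(x_k)=4^N\big\langle v_L,\mathcal S(\E\rho^{\otimes4})\big\rangle,
\end{equation}
where the isometry $\mathcal S$ is conjugation by $\bigotimes_kS(x_k)$. Replace both moment tensors by their images under $\Pi_N$. By Eq.~\eqref{eq:close} and the choice of $\beta$, this changes the value by at most $2e^{-gN/8}4^{-N}$.

After this replacement, $\rho$ is a Haar-random pure state $\psi$. Put $\psi_x=S(x)\psi$, and expand $\Pi_Nv_L$ in the normalized permutations, whose inverse Gram matrix differs from the identity by $O(2^{-N})$. The trace $\Tr[V_\sigma X_L^{\otimes4}]$ vanishes if $\sigma$ has a fixed point, and otherwise has modulus at most one. Hence
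\begin{equation}\label{eq:four}
4^N\Big|\E\prod_{k=1}^4\tilde f(x_k)\Big|
\le\sum_{\sigma\text{ without fixed points}}\E_\psi\prod_{k=1}^4\big|\langle\psi_{x_k}|\psi_{x_{\sigma(k)}}\rangle\big|+Ce^{-cN}.
\end{equation}
The overlaps satisfy
\begin{equation}
\E_\psi|\langle\psi_x|\psi_{x'}\rangle|^2\le\prod_{j=1}^N\cos^2\frac{\phi_j(x)-\phi_j(x')}2+2^{-N}.
\end{equation}
Suppose that the angles of $x$ and $x'$ are independent and uniform on at least $N/2$ sites. Their overlap then has mean modulus at most $\sqrt2\,2^{-N/4}$. Every term of Eq.~\eqref{eq:four} that contains such an overlap is exponentially small on average. We use this twice, identifying an input with its vector of angles.

First take the inputs $(x,x,x',x')$, with $x$ and $x'$ independent and uniform. The average of $\prod_k\tilde f(x_k)$ is $\|\tilde f\|^4$. Only $\sigma=(12)(34)$ avoids an overlap between $x$ and $x'$. So $\E\,4^N\|\tilde f\|^4\le1+o(1)$. Together with Eq.~\eqref{eq:mean}, this proves Eq.~\eqref{eq:flat2}.

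Next split the angles across the cut, and take the inputs
\begin{equation}
(x_A,x_B),\quad(x_A,x_B'),\quad(x_A',x_B'),\quad(x_A',x_B),
\end{equation}
with the four halves independent and uniform. The average of $\prod_k\tilde f(x_k)$ is now $\sum_is_i(\tilde f)^4$. Any two of these inputs are independent on at least one half, so every term of Eq.~\eqref{eq:four} is exponentially small. This proves Eq.~\eqref{eq:flat3}. \hfill$\square$

\end{document}
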